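\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\rr}{\mathfrak r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Nonparametric Regression on Low-Dimensional Manifolds using Noisy Gradient Descent: Polynomial-Time Training and Statistical Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
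\maketitle

\begin{abstract}
ReLU networks are known to adapt to the intrinsic dimension of data, provided that one can minimize the empirical risk. This paper shows that the cost of training adapts as well. Suppose $n$ inputs follow an arbitrary distribution on an unknown smooth $d$-dimensional manifold in $\RR^D$. A two-layer ReLU network is trained from Gaussian initialization by annealed noisy gradient descent with weight decay. The width and the number of steps are polynomial in $n$ and independent of $D$. For any $\delta>0$, the mean squared error is $O(n^{-\frac{d+3}{2d+3}+\delta})$ when the target is any two-layer network of bounded norm, and $O(n^{-\frac{2\beta}{2\beta+d}+\delta})$ when it is $\beta$-H\"older with $\beta\le\frac{d+3}{2}$. Both exponents are minimax up to $\delta$, and for the first class no kernel method does better than $n^{-\frac{3}{d+3}}$. The smoothness of the manifold is essential. If it has only $m$ bounded derivatives, with $3\le m\le d/2$, then the best polynomial-time exponent for the first class is exactly $\frac{2m}{2m+d}$, assuming local pseudorandom generators. Noisy gradient descent attains this exponent up to an absolute constant factor.
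\end{abstract}

\section{Introduction}

Neural networks are routinely trained on inputs with a very large number of coordinates. A common explanation for their success is that such inputs have few degrees of freedom. An ImageNet image has $D=150{,}528$ coordinates at the usual resolution, while estimates of the intrinsic dimension $d$ of the data set range from $26$ to $43$ \cite{Pope}. Chen, Jiang, Liao and Zhao \cite{CJLZ} turned this explanation into a theorem. When the inputs lie on a $d$-dimensional manifold, the best fitting ReLU network in a suitable class estimates a $\beta$-H\"older function at the rate $n^{-2\beta/(2\beta+d)}+D/n$, up to logarithms.

Two gaps separate this theorem from the phenomenon it is meant to explain. First, the best fitting network solves a nonconvex problem, and the theorem does not say that a gradient method finds it. The search takes place in the ambient space. A grid search for even one neuron at accuracy $\epsilon$ visits about $\epsilon^{-D}$ points, and a curved manifold can span all $D$ directions. Second, classical smoothers also adapt to the manifold \cite{BL}, so a rate for H\"older functions gives no reason to prefer a network.

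We close both gaps for two-layer networks. A gradient method attains the intrinsic rates in a number of steps that does not involve $D$, on a class of targets for which every linear smoother is polynomially worse. We also identify the property of the manifold that makes this possible. Low dimension and bounded curvature are not enough: efficient learning is governed by the higher derivatives of the embedding.

\subsection{Summary of main results}

We observe $y_i=f_0(x_i)+\xi_i$ for $i=1,\dots,n$, where the $x_i$ are drawn from a distribution $\cD_x$ on a $d$-dimensional manifold $\cM\subset\RR^D$. Neither $\cM$ nor $\cD_x$ is known. We fit the network
\begin{equation}\label{eq:net}
f_\theta(x)=\frac{\alpha}{N}\sum_{j=1}^N a_j\sigma_{w_j}(x),\qquad \sigma_w(x)=(w\cdot\tilde x)_+,\qquad \tilde x=(x,1).
\end{equation}
Both layers are trained with the same step size, weight decay and Gaussian noise. The temperature is halved $O(\log n)$ times. The data are not preprocessed, and no neuron is pruned or reinitialized.

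Our main class of targets is the Barron ball $\cV$, which consists of the two-layer ReLU networks of any width and of norm at most one. The table lists the exponent $e$ in the rate $n^{-e}$ for this class, up to an arbitrarily small loss.
\begin{center}
\begin{tabular}{lll}
\hline
Estimators & Smooth manifold & $C^m$ manifold, $3\le m\le d/2$\\
\hline
Linear, including kernel methods & at most $3/(d+3)$ & at most $3/(d+3)$\\
Noisy gradient descent & $(d+3)/(2d+3)$ & at least $m/(2m+17d)$\\
All polynomial-time estimators & $(d+3)/(2d+3)$ & $2m/(2m+d)$\\
All estimators & $(d+3)/(2d+3)$ & at least $1/2$ \cite{Bach}\\
\hline
\end{tabular}
\end{center}
Only the optimality of $2m/(2m+d)$ rests on a cryptographic assumption. On a smooth manifold with $d=40$, the trained network converges faster than $n^{-1/2}$, while no kernel method converges faster than $n^{-0.07}$. The same algorithm attains the exponent of \cite{CJLZ} for H\"older functions with $\beta\le(d+3)/2$, without the term $D/n$.

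The proof combines an approximation theory with an optimization theory. Theorem \ref{thm:opt} shows that, on any data set, noisy gradient descent competes with every network whose hidden weights are at most polynomially more concentrated than the Gaussian initialization. A single neuron is far from having this property. Theorem \ref{thm:approx} shows that, on a smooth manifold, it can nevertheless be replaced by such a network at a small cost in norm.

Our results do not contain those of \cite{CJLZ}, which cover all $\beta$ and lose only logarithmic factors. The polynomials in our running times have large degree, and we have not tried to optimize them.

\subsection{Related Work}

Intrinsic rates for empirical risk minimizers were proved in \cite{CJLZ,SH,NI} and recently sharpened by Nagler and Langer \cite{NL}. For two-layer networks on a Euclidean ball, Parhi and Nowak \cite{PN} obtained the rate $n^{-(d+3)/(2d+3)}$ up to logarithms, together with the bound $n^{-3/(d+3)}$ for linear estimators. Yang and Zhou \cite{YZ} treated H\"older functions with $\beta<(d+3)/2$. These works do not analyze a training algorithm.

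The closest algorithmic result on manifolds is due to Kohler, Krzy\.zak and Molinero R\"omer \cite{KKM}. They train a randomly pruned sigmoidal network by gradient descent, and obtain the intrinsic rate up to logarithms for H\"older functions of any order. Zhou et al.\ \cite{ZWLYZ} show that gradient descent on wide ReLU networks matches the rates of kernel methods. Tsipory et al.\ \cite{TGHSS} prove convergence of Langevin training by preserving a lower bound on the tangent kernel. These guarantees do not separate the trained network from linear estimators.

Our algorithm is a discretization of the mean-field Langevin dynamics \cite{MMN,NWS,Chizat}. The general convergence bounds for these dynamics use a log-Sobolev constant that is exponentially small in the inverse temperature. Geometric cooling was used by Suzuki et al.\ \cite{SWON} and by Wang, Mousavi-Hosseini and Chizat \cite{WMC}, whose running time is exponential in the inverse regularization strength. Mousavi-Hosseini, Wu and Erdogdu \cite{MWE} learn multi-index models in time exponential in an effective dimension defined through the input covariance. We do not prove that the dynamics mix. We use instead that they become locally stationary, a viewpoint developed in \cite{BCESZ,LMRRW}.

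Several other ideas are borrowed. Eliminating the output layer appears in \cite{TS,WMC}. Our bookkeeping across temperatures is that of annealed importance sampling \cite{Neal}, and our leave-one-out test function follows Chatterjee \cite{Chatterjee}. Random projections of manifolds are studied in \cite{BW}, and Radon representations of networks in \cite{OWSS,MSX}. Partitions with low crossing number were applied to ReLU networks by Siegel \cite{Siegel}. Our hardness proof adapts the encoding of Daniely and Vardi \cite{DV}. Kiani, Wang and Weber \cite{KWW} proved hardness on manifolds of bounded curvature and very large volume, whereas our manifolds have bounded volume.

\subsection{Roadmap and Notations}

Section \ref{sec:pre} defines the function classes and the algorithm, and Section \ref{sec:main} states the results. Sections \ref{sec:approx} to \ref{sec:lower} prove them in order, with two arguments deferred to the appendix. Section \ref{sec:end} concludes.

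We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over $\cM$. We set $\ip{f}{g}_n=\frac1n\sum_{i\le n}f(x_i)g(x_i)$, and identify a function with its vector of values when convenient. The standard Gaussian law of $w\in\RR^{D+1}$ is $\gamma$, and that of $\theta=(a_j,w_j)_{j\le N}$ is $\gamma_N$. The constant $C$ may change from line to line. It may depend on $d,m,\beta,\delta$, the noise level and the parameters in Definition \ref{def:man}, but never on $n$, $D$ or $\cD_x$.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[$C^m$ Manifold]\label{def:man}
Let $m\ge2$. A subset $\cM$ of the unit ball of $\RR^D$ is a $d$-dimensional $C^m$ manifold with parameters $(C_\cM,B_\cM,\tau)$ if there are $C^m$ maps $\Phi_i:[-2,2]^d\to\cM$, $i\le C_\cM$, such that
\begin{enumerate}
\item all partial derivatives of $\Phi_i$ up to order $m$ have Euclidean norm at most $B_\cM$, and $|\Phi_i(u)-\Phi_i(v)|\ge\tau|u-v|$;
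\item for each $x\in\cM$, the points of $\cM$ within distance $\tau$ of $x$ lie in one of the sets $\Phi_i([-1,1]^d)$.
\end{enumerate}
\end{definition}
Every compact $C^m$ submanifold of the ball without boundary has such parameters. They do not change when $\RR^D$ is placed in a larger space.

\begin{definition}[Target Functions]
The H\"older ball $\cH^\beta$ consists of the functions $f$ on $\cM$ for which every $f\circ\Phi_i$ has $\beta$-H\"older norm at most one. The Barron ball $\cV$ is the closed convex hull, in $\|\cdot\|_\infty$, of the functions $\pm\sigma_w$ with $|w|\le1$.
\end{definition}

The next class connects approximation with optimization.

\begin{definition}[Diffuse Networks]
For $V>0$ and $\Lambda\ge1$, the class $\cG(V,\Lambda)$ consists of the functions $g=\EE[c\,\sigma_w]$, where $(c,w)$ is a random pair, $\EE c^2\le V^2$, and the law of $w$ is at most $\Lambda\gamma$.
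\end{definition}
This class is symmetric, and it is convex because laws can be mixed. For $\Lambda=1$ it is a ball in the Hilbert space of random ReLU features. A larger $\Lambda$ allows the features to adapt to the target.

\begin{definition}[Annealed Noisy Gradient Descent]\label{def:alg}
Let $L(f)=\frac12\|f-y\|_n^2$. The parameters are a width $N$, a scale $\alpha$, a final temperature $\lambda$, a number of stages $S$, a time $T$ and a number $K$ of steps per stage. Put $\lambda_s=2^{S-s}\lambda$ and draw $\theta\sim\gamma_N$. For $s=1,\dots,S$, draw $t_s$ uniformly from $[0,T]$, put $\eta=1-e^{-t_s/K}$, and repeat $K$ times
\[
\theta\leftarrow(1-\eta)\theta-\eta\frac{N}{\lambda_s}\nabla_\theta L(f_\theta)+\sqrt{2\eta-\eta^2}\,Z,\qquad Z\sim\gamma_N\ \text{drawn afresh}.
\]
The derivative of the ReLU at zero is taken to be zero. The last iterate is $\hat\theta$, and the estimator $\hat f_n$ is $f_{\hat\theta}$ clipped to $[-2,2]$.
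\end{definition}
Each step takes $O(NnD)$ arithmetic operations.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{as:man}
$\cM$ is a $d$-dimensional $C^m$ manifold as in Definition \ref{def:man}.
\end{assumption}
\begin{assumption}\label{as:noise}
The $x_i$ are i.i.d.\ from an arbitrary distribution $\cD_x$ on $\cM$. The $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the $x_i$.
\end{assumption}
The risk of an estimator $\hat f$ is $\mathcal R(\hat f)=\EE\int(\hat f-f_0)^2\,d\cD_x$.

\subsection{Approximation Theory}

Placing a Gaussian weight within $\epsilon$ of a given vector costs a factor $\Lambda$ that is exponential in $D$. On a manifold, this cost can be avoided.

\begin{theorem}\label{thm:approx}
Suppose Assumption \ref{as:man} holds with $m\ge3$, and let $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item Every $f\in\cV$ is within $\epsilon$, in $\|\cdot\|_\infty$, of a member of $\cG(C\epsilon^{-17d/m},\,C\epsilon^{-c})$, where $c$ depends only on $d$ and $m$.
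\item If $\beta\le\frac{d+3}2$ and $m\ge d+3$, every $f\in\cH^\beta$ is within $\epsilon$ of a member of $\cG\big(C\epsilon^{1-\frac{d+3}{2\beta}}\log\frac1\epsilon,\,2\big)$.
\end{enumerate}
\end{theorem}

\subsection{Optimization Theory}

The next theorem holds for every data set in the unit ball, in any dimension.

\begin{theorem}\label{thm:opt}
There is an absolute constant $c$ with the following property. Suppose $|x_i|\le1$, $\alpha\ge1$, $\lambda\le1$ and $\lambda_1\ge1+\|y\|_n^2$. Let $g\in\cG(V,\Lambda)$, and put
\[
B=2+\frac{V^2}{\alpha^2}+\frac V\alpha\sqrt{2\log\Lambda},\qquad X=n\alpha\Lambda e^{BS}.
\]
Suppose $N\ge X^c$, $T\ge N^c$ and $K\ge T^c$. Fix any measurable function $\Omega$ with $\int e^{N\Omega}d\gamma_N\le e^N$. Then, with probability at least $1-N^{-1/4}$,
\begin{align}
L(f_{\hat\theta})&\le L(g)+B\lambda,\label{eq:loss}\\
L(f_{\hat\theta})+\lambda\Omega(\hat\theta)&\le L(g)+(BS+2)\lambda.\label{eq:pen}
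\end{align}
\end{theorem}
The theorem allows the mean-field scaling $\alpha=1$, and does not require the target to be small. For example, if the labels are the values of a function in $\cG(V,1)$, a small loss $\epsilon$ is reached in $n^{O(1)}\epsilon^{-O(1+V^2)}$ steps. The function $\Omega$ is not used by the algorithm. We will choose it to measure the complexity of the trained network.

\subsection{Statistical Estimation Theory}

\begin{theorem}\label{thm:stat}
Suppose Assumptions \ref{as:man} and \ref{as:noise} hold, and let $\delta\in(0,1)$. In each case below, the parameters in Definition \ref{def:alg} can be chosen as functions of $n,d,m,\beta,\delta$ alone so that the stated bound holds.
\begin{enumerate}
\item If $f_0\in\cV$ and $m\ge20d/\delta$, then $\mathcal R(\hat f_n)\le Cn^{-\frac{d+3}{2d+3}+\delta}$.
\item If $f_0\in\cV$ and $m\ge3$, then $\mathcal R(\hat f_n)\le Cn^{-\frac{m}{2m+17d}+\delta}$.
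\item If $f_0\in\cH^\beta$, $\beta\le\frac{d+3}{2}$ and $m\ge20d/\delta$, then $\mathcal R(\hat f_n)\le Cn^{-\frac{2\beta}{2\beta+d}+\delta}$.
\end{enumerate}
The width and the total number of steps are at most $n^c$. The exponent $c$ depends only on $d,m$ in cases 1 and 2, and is an absolute constant in case 3.
\end{theorem}
We make three remarks.
\begin{enumerate}
\item For a $C^\infty$ manifold one may take $m=\lceil20d/\delta\rceil$. The total cost is then $D\,n^{c(d,\delta)}$.
\item The distribution $\cD_x$ need not have a density.
\item Case 1 does not follow from projecting the data to $O(d)$ dimensions. Such a projection embeds $\cM$, but it bends the hyperplanes of the target into curved hypersurfaces.
\end{enumerate}

\subsection{Lower Bounds}

An estimator is \emph{linear} if it has the form $\sum_iy_i\varphi_i$, where the functions $\varphi_i$ may depend on all the inputs and on independent randomness. Examples are local polynomials, kernel ridge regression and gradient descent with a fixed tangent kernel. The following bounds extend those of \cite{PN,Stone} to any manifold.

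\begin{proposition}\label{prop:lower}
Suppose Assumption \ref{as:man} holds and the noise is standard Gaussian. There is a distribution $\cD_x$ under which the worst-case risk over $\cV$ is at least $n^{-\frac{d+3}{2d+3}}/C$ for every estimator, and at least $n^{-\frac{3}{d+3}}/C$ for every linear estimator. Over $\cH^\beta$ with $\beta\le m$, it is at least $n^{-\frac{2\beta}{2\beta+d}}/C$.
\end{proposition}

Theorem \ref{thm:stat} needs $m$ to grow linearly with $d$ in order to keep the exponent for $\cV$ bounded below. Every efficient estimator needs this, under the following assumption on Goldreich's generator, which is the one used in \cite{DV}.

\begin{assumption}[Local Pseudorandom Generators]\label{as:prg}
For every $s>1$ there are $k$ and a predicate $P:\{0,1\}^k\to\{\pm1\}$ with the following property. Draw a uniform seed $z\in\{0,1\}^\nu$ and $\nu^s$ independent uniform $k$-tuples $I_j$ of distinct indices. No randomized polynomial-time algorithm, given the tuples, distinguishes $(P(z_{I_j}))_j$ from independent uniform signs with advantage more than $1/3$ for all large $\nu$.
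\end{assumption}

We call an estimator \emph{efficient} if it computes its prediction at a query point in time polynomial in $n$ and $D$, reading real numbers to polynomially many bits.

\begin{theorem}\label{thm:hard}
Let $d\ge1$, $m\ge2$ and $\delta>0$.
\begin{enumerate}
\item Under Assumption \ref{as:prg}, there are parameters $(C_\cM,B_\cM,\tau)$ for which no efficient estimator has risk $O(n^{-\frac{2m}{2m+d}-\delta})$ uniformly over $D$, $\cM$, $\cD_x$ and $f_0\in\cV$, with standard Gaussian noise.
\item Under Assumptions \ref{as:man} and \ref{as:noise} with $m\le d/2$, some efficient estimator has risk at most $Cn^{-\frac{2m}{2m+d}+\delta}$ for all $f_0\in\cV$.
\end{enumerate}
\end{theorem}
For $m\le d/2$, an efficient learner thus finds a two-layer network on a $C^m$ manifold as hard as an arbitrary $C^m$ function. The estimator in part 2 is a convex program and not a trained network. The exponent in case 2 of Theorem \ref{thm:stat} is within a factor $34$ of $2m/(2m+d)$, for all $d$ and $m$.

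\section{Proof of Approximation Theory}\label{sec:approx}

We first record a standard integral representation; compare \cite{OWSS,MSX}.

\begin{lemma}\label{lem:ridge}
Let $F\in C^\infty(\RR^k)$ be supported in $\{|z|\le R_0\}$. There is a function $q$ on $\mathbb S^{k-1}\times[-R_0-1,R_0+1]$, depending linearly on $F$, such that $\|q\|_{L^2}\le C_{k,R_0}\|F\|_{H^{(k+3)/2}}$ and
\[
F(z)=\iint q(\omega,b)(\omega\cdot z+b)_+\,db\,d\omega\qquad\text{for }|z|\le R_0.
\]
If $k$ is odd, the identity holds for all $z\in\RR^k$.
\end{lemma}
\begin{proof}
Fourier inversion in polar coordinates gives $F(z)=\int F_\omega(\omega\cdot z)\,d\omega$, where $F_\omega(t)=c_k\int_\RR|s|^{k-1}\hat F(s\omega)e^{ist}ds$. By Plancherel's theorem,
\[
\int\|F_\omega\|_{H^2(\RR)}^2\,d\omega\le C_k\int(1+|v|^2)^2|v|^{k-1}|\hat F(v)|^2dv\le C_k\|F\|^2_{H^{(k+3)/2}}.
\]
Take a smooth cutoff $\chi$ that equals one on $[-R_0,R_0]$ and is supported in $[-R_0-1,R_0+1]$. Put $q(\omega,b)=(\chi F_\omega)''(-b)$, so that $\int q(\omega,b)(t+b)_+db=\chi(t)F_\omega(t)$. For odd $k$, $F_\omega$ is a multiple of the $(k-1)$th derivative of the Radon transform of $F$. It is then supported in $[-R_0,R_0]$, and $\chi F_\omega=F_\omega$.
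\end{proof}

We prove Theorem \ref{thm:approx} in five steps. It suffices to obtain the error $C\epsilon$ for small $\epsilon$.

\medskip\noindent\textbf{Step 1. Random projection.}
Define $|w|_*=\max_i\|w\cdot(\Phi_i,1)\|_{C^{m-1}([-2,2]^d)}$. By Morrey's inequality, each of these norms is at most $C$ times the $W^{m,2d}$ norm, whose $2d$-th moment under $\gamma$ is at most $C$. Also, $|w|_*$ is $C$-Lipschitz in $w$. Gaussian concentration gives
\begin{equation}\label{eq:star}
\int\exp(|w|_*^2/C)\,d\gamma\le2.
\end{equation}

Let $k=4d+1$, and let $G$ be a $k\times D$ standard Gaussian matrix. We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\max_i\|G\Phi_i\|_{C^{m-1}}\le C\qquad\text{and}\qquad|Gx-Gx'|\ge|x-x'|/C\quad\text{for all }x,x'\in\cM.
\end{equation}
The first bound holds with probability at least $3/4$ by \eqref{eq:star}. For the second, it suffices to bound $G$ from below on the differences $\Phi_i(u)-\Phi_{i'}(v)$ of norm at least $\tau$, and on the vectors
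\[
\frac{\Phi_i(v)-\Phi_i(u)}{|v-u|}=\int_0^1\nabla\Phi_i(u+t(v-u))\,e\,dt,\qquad e=\frac{v-u}{|v-u|}.
\]
All these vectors have norm at least $\tau$. Under the first bound, their images under $G$ are $C_1$-Lipschitz in the parameters $(u,v)$ or $(u,v,e)$. The parameter sets have $t$-nets of size $Ct^{-3d}$. At each net point, the image has norm below $2C_1t$ with probability at most $Ct^k$. Since $k>3d$, a union bound with a small constant $t$ proves the claim.

For a Gaussian matrix $G$ with any number of rows and a fixed unit vector $\omega$, the vector $G^\top\omega$ is standard Gaussian. This gives the following rule.
\begin{quote}
\emph{Transfer rule.} Suppose the law of $G$ is at most $\Lambda_1$ times the Gaussian law, and the law of $(\omega,b)$ given $G$ is at most $\Lambda_2$ times $\mathrm{Uniform}\otimes N(0,1)$. Then the law of $w=(G^\top\omega,b)$ is at most $\Lambda_1\Lambda_2\gamma$.
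\end{quote}

\noindent\textbf{Step 2. H\"older functions.}
Let $f\in\cH^\beta$, and let $G$ satisfy \eqref{eq:good}. Given $x_0\in\cM$, write $x_0=\Phi_i(u_0)$ in a chart containing its $\tau$-neighborhood. Let $P$ be the pseudoinverse of the Jacobian of $G\Phi_i$ at $u_0$. By the inverse function theorem, $PG\Phi_i$ has a $C^{m-1}$ local inverse $\Theta$ with uniform bounds. The function $f\circ\Phi_i\circ\Theta(Pz)$ is $\beta$-H\"older on a ball of radius $1/C$ around $Gx_0$, and by \eqref{eq:good} it equals $f(x)$ at each point $z=Gx$ of that ball. A partition of unity gives a function $F$ on $\RR^k$, of H\"older norm at most $C$, with $F(Gx)=f(x)$ on $\cM$.

Let $F_j$ be the mollification of $F$ at scale $2^{-j}$ by a smooth compactly supported kernel of order $\lceil\beta\rceil$, and let $F_{-1}=0$. Then $|F_j-F|\le C2^{-j\beta}$, and the derivatives of order $l$ of $F_j-F_{j-1}$ are at most $C2^{j(l-\beta)}$. Let $\chi_j$ be a smooth cutoff at scale $2^{-j}$ that equals one on $G\cM$. Its support has volume at most $C2^{-j(k-d)}$. The function $F^*=\sum_{j\le J}\chi_j(F_j-F_{j-1})$ equals $F_J$ on $G\cM$, and
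\[
\|F^*\|_{H^{(k+3)/2}}\le C\sum_{j\le J}2^{j(\frac{k+3}2-\beta)}2^{-j\frac{k-d}2}\le C(J+1)2^{J(\frac{d+3}2-\beta)}.
\]
Choose $2^{-J\beta}\asymp\epsilon$. The same $F^*$ works for all matrices near $G$, so it can be selected measurably.

Apply Lemma \ref{lem:ridge} to $F^*$. The Gaussian density is bounded below on the range of $b$, so $F^*(z)=\EE[c\,(\omega\cdot z+b)_+]$ with $(\omega,b)\sim\mathrm{Uniform}\otimes N(0,1)$ and $\EE c^2\le C\|F^*\|^2_{H^{(k+3)/2}}$. Now average over $G$ conditioned on \eqref{eq:good}. The transfer rule with $\Lambda_1=2$ and $\Lambda_2=1$ proves part 2.

\medskip\noindent\textbf{Step 3. Matching a neuron on a small patch.}
By convexity, it suffices to prove part 1 for $f=\sigma_{w^*}$, where $w^*=(v^*,b^*)$ has norm at most one. Fix $G$ satisfying \eqref{eq:good}, and put $r=\epsilon^{1/(m-1)}$. Take a smooth nonnegative partition of unity $\{\chi_Q\}$ of $\RR^k$ on a grid of mesh $r$. Let $\mathcal Q$ index the members that do not vanish on $G\cM$, so that $|\mathcal Q|\le Cr^{-k}$.

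By \eqref{eq:good}, the patch $\{x\in\cM:\chi_Q(Gx)\ne0\}$ lies in one chart $\Phi_i$, within coordinate distance $Cr$ of a point $u_Q$. Let $E_Q\subset\RR^D$ be the span of the derivatives of $\Phi_i$ at $u_Q$ of orders $1,\dots,m-2$. Its dimension is at most $m^d$, whatever the value of $D$.

Let $G'$ be a second Gaussian matrix, with $k'=20m^d$ rows. By \eqref{eq:star} and the usual bound on the least singular value of a tall Gaussian matrix, with probability at least $1/2$,
\begin{equation}\label{eq:good2}
\max_i\|G'\Phi_i\|_{C^{m-1}}\le C\qquad\text{and}\qquad|G'e|\ge|e|\quad\text{for all }e\in E_Q.
\end{equation}
On this event there is $v_Q\in\RR^{k'}$ with $|v_Q|\le1$ such that $G'^\top v_Q-v^*$ is orthogonal to $E_Q$. The function $(G'^\top v_Q-v^*)\cdot\Phi_i$ has bounded $C^{m-1}$ norm, and its derivatives of orders $1,\dots,m-2$ vanish at $u_Q$. Hence an affine function $p_Q(z')=v_Q\cdot z'+b_Q$ with $|b_Q|\le C$ satisfies
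\begin{equation}\label{eq:jet}
|p_Q(G'x)-w^*\cdot\tilde x|\le Cr^{m-1}=C\epsilon\qquad\text{on the patch.}
\end{equation}

\noindent\textbf{Step 4. Cutting the neuron off outside the patch.}
Let $\varrho_0$ be the convolution of $t_+$ with a smooth even probability density supported in $[-1,1]$, and put $\varrho_j(t)=2^{-j}\varrho_0(2^jt)$. Then $|\varrho_j(t)-t_+|\le2^{-j}$, and $\psi=\varrho_1-\varrho_0$ is smooth with compact support. For $J=\lceil\log_2(1/\epsilon)\rceil$, define
\[
F_Q(z,z')=\chi_Q(z)\varrho_J(p_Q(z'))=\chi_Q(z)\Big[\varrho_0(p_Q(z'))+\sum_{j<J}2^{-j}\psi(2^jp_Q(z'))\Big].
\]
Apply Lemma \ref{lem:ridge} in the odd dimension $k+2$ to $\chi_Q(z)\psi(t)\psi_1(t')$, where $\psi_1$ is a bump with $\psi_1(0)=1$, and set $t'=0$. This writes $\chi_Q(z)\psi(t)$, for \emph{all} $(z,t)$, as a mixture of neurons with bounded coefficients and total mass at most $Cr^{-(2d+3)}$. Substitute $t=2^jp_Q(z')$ and multiply by $2^{-j}$. By homogeneity of the ReLU, the coefficients remain bounded. The term with $\varrho_0$ is handled in the same way after a cutoff, because $p_Q(G'x)$ is bounded on $\cM$.

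Let $\bar G$ be $G$ stacked on $G'$, so that $|\bar Gx|\le C_0$ on $\cM$. We have shown that $F_Q(\bar Gx)$ is a mixture of neurons $(\omega\cdot\bar Gx+b)_+$ with total mass at most $CJr^{-(2d+3)}$. We may assume $|\omega|=1$ and $|b|\le C_0+1$. Indeed, a neuron with $|b|\le C_0|\omega|$ can be rescaled. Any other neuron is affine on the ball of radius $C_0$, and is therefore a bounded combination of four such normalized neurons.

\medskip\noindent\textbf{Step 5. Assembling the patches.}
Draw $G$ conditioned on \eqref{eq:good}, then $Q$ uniformly from $\mathcal Q$, and then $G'$ conditioned on \eqref{eq:good2}. The law of $\bar G$ is at most four times the Gaussian law. By \eqref{eq:jet} and $\sum_Q\chi_Q=1$, the function $g_0(x)=\EE[|\mathcal Q|F_Q(\bar Gx)]$ is within $C\epsilon$ of $\sigma_{w^*}$. Sampling a neuron from the mixture in Step 4 gives $g_0(x)=\EE[c\,(\omega\cdot\bar Gx+b)_+]$, with
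\[
|c|\le V:=CJr^{-(6d+4)}\le C\epsilon^{-(6d+5)/(m-1)}\le C\epsilon^{-17d/m}.
\]
Finally, replace $(\omega,b)$ by a uniform point of its $(\epsilon/V)$-neighborhood in $\mathbb S^{k+k'-1}\times\RR$. This changes $g_0$ by at most $C\epsilon$. The transfer rule applies with $\Lambda_1=4$ and $\Lambda_2=C(V/\epsilon)^{k+k'}$, which proves part 1. \qed

\section{Proof of Optimization Theory}\label{sec:opt}

A neuron with output weight near zero hardly affects the loss, so its hidden weight moves freely. Once the dynamics are locally stationary, such neurons are distributed as at initialization, even if other neurons remain trapped. They therefore detect any diffuse family of features that is more useful than the features in use. Cooling in stages ensures that a polynomial fraction of the neurons is always free in this sense.

We may assume $L(g)\le L(0)\le\lambda_1$, since otherwise we replace $g$ by $0\in\cG(V,\Lambda)$. In this section, $\Pi$ denotes any quantity bounded by a power of $X$ whose exponent is absolute and does not depend on $c$. In particular, $\lambda_s$, $1/\lambda_s$ and $\|y\|_n$ are at most $\Pi$. Put
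\[
\ell(\theta)=L(f_\theta)-L(g),\qquad\mu_s=e^{-N\ell/\lambda_s}\gamma_N,
\]
and let $\pi_s$ be $\mu_s$ normalized to a probability measure. A measure $\rho$ of mass at most one is \emph{admissible at stage $s$} if $\rho\le e^{NBS}\mu_s$. An admissible measure satisfies $\rho\le e^{N\Pi}\gamma_N$ and $\rho\le e^{N\Pi}\pi_s$.

Define $|w|_n^2=\frac1n\sum_i(w\cdot\tilde x_i)^2$, which is at least $\|\sigma_w\|_n^2$, and $\cE(\theta)=\frac1N\sum_j(a_j^2+|w_j|_n^2)$. Jensen's inequality gives $\int e^{N\cE/8}d\gamma_N\le2^N$. Hence an admissible $\rho$ has $\rho(\cE>t)\le e^{N(\Pi-t/8)}$, and
\begin{equation}\label{eq:mom}
\int(1+\cE)^{8}\,d\rho\le\Pi.
\end{equation}
The drift $b=\frac N{\lambda_s}\nabla_\theta L(f_\theta)$ satisfies $|b|^2\le N\Pi(1+\cE)^3$. None of these bounds involves $D$.

\subsection{Local Stationarity Implies Small Loss}

\begin{proposition}\label{prop:key}
Let $\rho=h\pi_s$ be admissible, with $\int|\nabla h|\,d\pi_s\le N^{-2}$. Then $\rho(\ell>B\lambda_s)\le\Pi/\sqrt N$.
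\end{proposition}

\begin{proof}
Within this proof we write $\lambda,\pi$ for $\lambda_s,\pi_s$. We use Pisier's inequality \cite{Pisier}: for a Gaussian measure $P$ with covariance at most the identity,
\begin{equation}\label{eq:pisier}
\int\Big|F-\int F\,dP\Big|\,dP\le2\int|\nabla F|\,dP.
\end{equation}

\noindent\textbf{Step 1. Integrating out the output layer.}
Let $W=(w_1,\dots,w_N)$. On $\RR^n$ with the inner product $\ip{\cdot}{\cdot}_n$, define
\[
A=I+\frac{\alpha^2}{N\lambda}\sum_j\sigma_{w_j}\otimes\sigma_{w_j},\qquad r=A^{-1}y,\qquad u_r(w)=\frac\alpha\lambda\ip{r}{\sigma_w}_n.
\]
Under $\pi$, the vector $a$ given $W$ is Gaussian. Its mean is $\bar a_j=u_r(w_j)$ and its covariance is $(I+\Gamma)^{-1}$, where $\Gamma_{jk}=\frac{\alpha^2}{N\lambda}\ip{\sigma_{w_j}}{\sigma_{w_k}}_n$. Put $\bar\theta=(\bar a,W)$ and $Q=|\bar a|^2/N$. Then $y-f_{\bar\theta}=r$ and $\|r\|_n\le\|y\|_n$. By completing the square, the $W$-marginal of $\mu_s$ has density
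\begin{equation}\label{eq:marg}
(\det A)^{-1/2}e^{-N(\ell(\bar\theta)/\lambda+Q/2)}=(\det A)^{-1/2}\exp\Big(\frac N\lambda L(g)-\frac N{2\lambda}\ip{y}{A^{-1}y}_n\Big)
\end{equation}
with respect to $\gamma^{\otimes N}$.

Let $\bar h=\EE_\pi[h\mid W]$. The measure $\bar\rho=\bar h\pi$ is admissible, and \eqref{eq:pisier} gives $\int|h-\bar h|\,d\pi\le2N^{-2}$. It therefore suffices to prove the claim for $\bar\rho$. Differentiating the conditional density gives $\nabla\bar h=\EE_\pi[\nabla_Wh-(h-\bar h)b_W\mid W]$, where $b_W$ is the $W$-component of $b$. By the Cauchy--Schwarz inequality and \eqref{eq:mom},
\begin{equation}\label{eq:gradbar}
\int|\nabla\bar h|\,d\pi\le N^{-2}+\Big(2N^{-2}\int|b|^2(h+\bar h)\,d\pi\Big)^{1/2}\le\Pi/\sqrt N.
\end{equation}
Since $\Gamma$ has rank at most $n$, we have $\EE_\pi[\|f_\theta-f_{\bar\theta}\|_n^2\mid W]=\frac\lambda N\operatorname{tr}(\Gamma(I+\Gamma)^{-1})\le n\lambda/N$. Markov's inequality gives the first bound below, and admissibility together with \eqref{eq:marg} gives the second:
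\begin{equation}\label{eq:twobad}
\bar\rho\big(\ell(\theta)>\ell(\bar\theta)+\lambda\big)\le\Pi/\sqrt N,\qquad\bar\rho\big(\ell(\bar\theta)\ge0,\ Q>2BS+2\big)\le e^{-N}.
\end{equation}

\noindent\textbf{Step 2. Resampling one neuron.}
Let $A_j$ be $A$ without its $j$th summand, and put $r_j=A_j^{-1}y$ and $u_j=u_{r_j}$. These do not depend on $w_j$. Define
\[
\vartheta(w)=\frac{\alpha^2}{N\lambda}|w|_n^2,\qquad q_j=\frac{\alpha^2}{N\lambda}\ip{\sigma_{w_j}}{A_j^{-1}\sigma_{w_j}}_n\in[0,\vartheta(w_j)].
\]
By the rank-one update formulas for the inverse and the determinant, \eqref{eq:marg} depends on $w_j$ only through the factor $(1+q_j)^{-1/2}\exp\big(\frac{u_j(w_j)^2}{2(1+q_j)}\big)$. We cancel this factor with the weight
\[
\kappa_j=e^{-\vartheta(w_j)/2}(1+q_j)^{1/2}\exp\Big(-\frac{u_j(w_j)^2}{2(1+q_j)}\Big).
\]
It satisfies
\begin{equation}\label{eq:kappa}
e^{-u_j(w_j)^2/2}-\vartheta(w_j)\le\kappa_j\le\exp\Big(-\frac{u_j(w_j)^2}{2(1+\vartheta(w_j))}\Big)\le1.
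\end{equation}
Under $\kappa_j\pi$, the law of $w_j$ given the other hidden weights is the Gaussian measure $P\propto e^{-\vartheta/2}\gamma$. Write $P_j$ for integration of $w_j$ against $P$. For every function $\varphi(W)$ with values in $[0,e^R]$, inequalities \eqref{eq:pisier}, \eqref{eq:gradbar} and $\kappa_j\le1$ give
\begin{equation}\label{eq:balance}
\int\kappa_j(P_j\varphi-\varphi)\,d\bar\rho=\int\kappa_j(P_j\varphi-\varphi)(\bar h-P_j\bar h)\,d\pi\le e^R\,\Pi/\sqrt N.
\end{equation}

\noindent\textbf{Step 3. Comparing fresh neurons with current neurons.}
Let $R=c_0\log X$, where the absolute constant $c_0$ is fixed in Step 4. Thus $e^R\le\Pi$. Define $\psi_R(t)=\min\{t^2/2,R\}$ and
\[
\zeta(r)=\int e^{\psi_R(u_r)}d\gamma,\qquad Y(r,w)=\zeta(r)e^{-u_r(w)^2/2},\qquad\bar Y=\frac1N\sum_kY(r,w_k).
\]
We claim that $\bar\rho(\bar Y>2)\le\Pi/\sqrt N$.

Let $\chi(t)=\min\{(t-1)_+,1\}$ and $\bar Y_j=\frac1N\sum_{k\ne j}Y(r_j,w_k)$. Apply \eqref{eq:balance} to
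\[
\varphi=\chi(\bar Y_j)\exp\Big(\frac{\psi_R(u_j(w_j))}{1+\vartheta(w_j)}\Big).
\]
By \eqref{eq:kappa}, $\kappa_j\varphi\le\chi(\bar Y_j)$. Moreover, $\bar Y_j$ does not depend on $w_j$, and $P\ge e^{-\vartheta/2}\gamma$. Therefore
\[
P_j\varphi\ge\chi(\bar Y_j)\int e^{\psi_R(u_j)-(R+1)\vartheta}d\gamma\ge\chi(\bar Y_j)\zeta(r_j)-\Pi/N.
\]
Using the lower bound in \eqref{eq:kappa}, averaging over $j$ and applying \eqref{eq:mom}, we obtain
\begin{equation}\label{eq:loo}
\frac1N\sum_j\int\chi(\bar Y_j)\big(Y(r_j,w_j)-1\big)\,d\bar\rho\le\Pi/\sqrt N.
\end{equation}

We now restore the $j$th neuron. The identity $r_j-r=A^{-1}(A-A_j)r_j$ gives $\|r-r_j\|_n\le\Pi|w_j|_n^2/N$. Also, $0\le Y\le\Pi$ and $|Y(r,w)-Y(r_j,w)|\le\Pi(1+|w|_n)\|r-r_j\|_n$. Since $|w_k|_n\le\sqrt{N\cE}$ for all $k$,
\[
\frac1N\sum_j\Big(|\bar Y-\bar Y_j|+|Y(r,w_j)-Y(r_j,w_j)|\Big)\le\Pi(1+\cE)^{3/2}/\sqrt N.
\]
Hence \eqref{eq:loo} implies $\int\chi(\bar Y)(\bar Y-1)\,d\bar\rho\le\Pi/\sqrt N$. The integrand is nonnegative, and is at least one when $\bar Y>2$. This proves the claim.

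\medskip\noindent\textbf{Step 4. Comparing with $g$.}
By Step 3 and \eqref{eq:twobad}, it remains to show that $\bar Y\le2$ and $Q\le2BS+2$ imply $\ell(\bar\theta)\le(B-1)\lambda$. Jensen's inequality gives $\bar Y\ge\zeta(r)e^{-Q/2}$, so $\zeta(r)\le2e^{Q/2}\le2eX$.

Let $(c,w)$ be a random pair representing $g$. By Jensen's inequality again,
\[
2\EE\psi_R(u_r(w))\le2\log(\Lambda\zeta(r))\le Q+2\log\Lambda+2.
\]
The part removed by truncation satisfies
\[
\EE\big[u_r(w)^2\,\mathbf 1\{u_r(w)^2>2R\}\big]\le\Lambda\|u_r\|_{L^4(\gamma)}^2\big(e^{-R}\zeta(r)\big)^{1/2}.
\]
Here $\|u_r\|_{L^4(\gamma)}\le2\alpha\|y\|_n/\lambda$, so the right side is at most one for a large absolute $c_0$. Thus $\EE u_r(w)^2\le Q+2\log\Lambda+3$.

Put $v=V/\alpha$. Since $L$ is convex and $\ip{r}{f_{\bar\theta}}_n=\lambda Q$,
\[
\frac{\ell(\bar\theta)}\lambda\le\frac{\ip{r}{g-f_{\bar\theta}}_n}\lambda=\frac{\EE[c\,u_r(w)]}\alpha-Q\le v\sqrt{Q+2\log\Lambda+3}-Q.
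\]
The bounds $v\sqrt Q-Q\le v^2/4$ and $\sqrt3v\le3v^2/4+1$ show that this is at most $B-1$.
\end{proof}

\subsection{Annealing}

At stage $s$, consider the diffusion
\begin{equation}\label{eq:sde}
d\theta_t=-(\theta_t+b(\theta_t))\,dt+\sqrt2\,d\mathsf B_t.
\end{equation}
Its drift is locally bounded. It does not explode, because $\theta\cdot\nabla_\theta L(f_\theta)=2\ip{f_\theta-y}{f_\theta}_n\ge-\|y\|_n^2/2$. It is the reversible diffusion associated with the Dirichlet form $\int|\nabla F|^2d\pi_s$ \cite{FOT}. If it starts from $h_0\pi_s$ with $h_0$ bounded, its law $h_t\pi_s$ obeys the maximum principle $h_t\le\sup h_0$ and the entropy inequality
\[
\int_0^T\!\!\int\frac{|\nabla h_t|^2}{h_t}\,d\pi_s\,dt\le\int h_0\log h_0\,d\pi_s-\int h_T\log h_T\,d\pi_s.
\]
For an admissible start, the right side is at most $N\Pi$. The law at a uniform time in $[0,T]$ has density $h=\frac1T\int_0^Th_t\,dt$. By the Cauchy--Schwarz inequality, $\int|\nabla h|\,d\pi_s\le\sqrt{N\Pi/T}\le N^{-2}$, so Proposition \ref{prop:key} applies to it.

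Let $\rho_0$ be the restriction of $\gamma_N$ to $\{\ell\le\lambda_1\}$. Then $\rho_0\le e^{NB}\mu_1$. Its mass is at least $1-2\alpha^2/N$, because $\ell\le\|y\|_n^2+\|f_\theta\|_n^2$ and $\int\|f_\theta\|_n^2\,d\gamma_N\le2\alpha^2/N$.

Suppose that $\rho_{s-1}\le e^{NBs}\mu_s$. Run \eqref{eq:sde} from $\rho_{s-1}$ for a uniform time, and let $\rho_s$ be the restriction of the resulting law to $\{\ell\le B\lambda_s\}$. By Proposition \ref{prop:key}, the restriction loses mass at most $\Pi/\sqrt N$. By the maximum principle, $\rho_s\le e^{NBs}\mu_s$. Since $\mu_s=e^{N\ell/\lambda_s}\mu_{s+1}$, we get $\rho_s\le e^{NB(s+1)}\mu_{s+1}$, and the induction continues.

The final measure $\rho_S$ has mass at least $1-\Pi/\sqrt N$, and \eqref{eq:loss} holds on its support. Moreover,
\[
\rho_S\big(\ell/\lambda+\Omega>BS+2\big)\le e^{NBS}\int e^{-N(BS+2-\Omega)}d\gamma_N\le e^{-N}.
\]
It remains to pass to discrete time. The following lemma is proved in Appendix \ref{app:disc}.

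\begin{lemma}\label{lem:disc}
Start from an admissible measure, and fix $t_s\le T$. If $c$ is large enough, the law of \eqref{eq:sde} at time $t_s$ and the law after the $K$ steps of stage $s$ differ by at most $1/N$ in total variation.
\end{lemma}

Let $\hat\rho_s$ be the law of the algorithm after stage $s$. By Lemma \ref{lem:disc} and induction, the positive part of $\rho_s-\hat\rho_s$ has mass at most $s/N$. Hence \eqref{eq:loss} and \eqref{eq:pen} hold with probability at least $1-\Pi/\sqrt N$, which exceeds $1-N^{-1/4}$ for large $c$. This proves Theorem \ref{thm:opt}. \qed

\section{Proof of the Statistical Estimation Theory}\label{sec:stat}

The network has far more parameters than there are samples, so we control its complexity through \eqref{eq:pen}. We may assume that $n$ exceeds a constant $C$. Let $x_{n+1},\dots,x_{2n}$ be an independent ghost sample. For $\cT\subset\RR^{2n}$, put $\mathsf w(\cT)=\EE\sup_{f\in\cT}\ip{z}{f}_{2n}$ with $z$ standard Gaussian. We use three standard facts \cite{LT,Vershynin}.
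\begin{enumerate}
\item Orthogonal projections do not increase Gaussian width.
\item By Sudakov's inequality, $\cT$ has a $t$-net in $\|\cdot\|_{2n}$ of size at most $\exp(Cn\,\mathsf w(\cT)^2/t^2)$.
\item By Talagrand's comparison inequality, if $\cT$ is symmetric and $z$ is replaced by independent centered sub-Gaussian noise, the supremum is at most $C\sqrt{\log n}\,\mathsf w(\cT)$ with probability at least $1-1/n$.
\end{enumerate}

\subsection{Complexity of the Trained Network}

For $z\in\RR^{2n}$ and a standard Gaussian pair $(a,w)$, define the seminorm
\[
[z]=\inf\big\{t>0:\EE\exp(|a\ip{z}{\sigma_w}_{2n}|/t)\le2\big\}.
\]
Put $\|f\|_\cK=\sup_{[z]\le1}\ip{z}{f}_{2n}$ and $\cK=\{f:\|f\|_\cK\le1\}$. Since $[z]\le C\|z\|_{2n}$, the set $\cK$ has radius at most $C$. We choose $\Omega(\theta)=\|f_\theta\|_\cK/(2\alpha)$.

This choice is allowed in Theorem \ref{thm:opt}. Every $f_\theta$ is orthogonal to the null space of $[\cdot]$. Modulo that space, the unit ball of $[\cdot]$ has a $\frac12$-net $\mathcal Z$ of size at most $5^{2n}$. Then $N\Omega\le\max_{z\in\mathcal Z}\sum_j|a_j\ip{z}{\sigma_{w_j}}_{2n}|$, and so $\int e^{N\Omega}d\gamma_N\le5^{2n}2^N\le e^N$.

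\begin{lemma}\label{lem:width}
Let $m\ge3$ and $1\le\alpha\le n^3$. For any $2n$ points of $\cM$, there is a subspace $E\subset\RR^{2n}$, with orthogonal projection $P_E$, such that
\begin{equation}\label{eq:width}
\frac{\dim E}n+\alpha\,\mathsf w\big((I-P_E)\cK\big)\le C\min\Big\{\frac\alpha{\sqrt n},\ n^{\frac{4d}{m-1}}\alpha^{\frac{2d}{2d+3}}n^{-\frac{d+3}{2d+3}}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The width in \eqref{eq:width} is at most the mean of the seminorm $[(I-P_E)z]$.

\emph{First bound.} Take $E=\{0\}$. Put $U(z,w_0)=\sup|\ip{z}{\sigma_{tw_0+v}}_{2n}|$, with the supremum over $t\in[0,1]$ and $|v|\le1$, and let $U(z)=\int U(z,w_0)\,d\gamma(w_0)$. The contraction inequality removes the ReLU and gives $\EE U(z)\le C/\sqrt n$. The set $\mathcal W=\{w_0:U(z,w_0)\le2U(z)\}$ has Gaussian measure at least $1/2$. By homogeneity,
\[
|\ip{z}{\sigma_w}_{2n}|\le2U(z)\big(1+\operatorname{dist}(w,\mathcal W)\big).
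\]
The distance is sub-Gaussian by Gaussian isoperimetry, so $[z]\le CU(z)$.

\emph{Second bound.} Put $h=(\alpha^2n)^{-1/(2d+3)}$, so that $h\ge n^{-2}$. We construct $E$ with $\dim E\le Ch^{-d}$ and
\begin{equation}\label{eq:dist}
\|(I-P_E)\sigma_w\|_{2n}^2\le Ch^{3-2d/(m-1)}\qquad\text{whenever }|w|_*\le1.
\end{equation}
Assign each point to one set $\Phi_i([-1,1]^d)$, and work in its coordinates. Move the points by at most $h^2$ into general position, which changes the values of $\sigma_w$ by at most $Ch^2$.

By the polynomial partitioning theorem \cite[Theorem 4.1]{GK}, there is a nonzero polynomial of degree at most $C/h$ such that each component of the complement of its zero set contains at most $Cnh^d$ points. Multiply it by the equations of the hyperplanes of a grid of mesh $h$ in $[-2,2]^d$. The degree remains at most $C/h$, and the components that contain points now have diameter at most $Ch$. There are at most $Ch^{-d}$ components, and a hypersurface of degree at most $m$ meets at most $Ch^{-(d-1)}$ of them \cite[Theorem A.2]{ST}. By general position, at most $Ch^{-d}$ points lie on the zero set. Let $E$ consist of the vectors that are affine on each component and arbitrary at these remaining points.

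Let $F=w\cdot(\Phi_i,1)$ and $r=h^{2/(m-1)}\ge h$. By Taylor's theorem, there are $Cr^{-d}$ polynomials of degree at most $m$ such that, on each component containing points, $F$ is within $Ch^2$ of one of them. If that polynomial does not change sign on the component, then $F_+$ is within $Ch^2$ of $F$ or of $0$, and hence of an affine function. The other components contain at most $Cr^{-d}h^{-(d-1)}nh^d$ points in total, and on each of them $F_+$ is within $Ch$ of a constant. The squared distance to $E$ is thus at most $C(h^4+r^{-d}h^3)$, which proves \eqref{eq:dist}.

By \eqref{eq:star}, $[z]\le C\sup_{|w|_*\le1}|\ip{z}{\sigma_w}_{2n}|$. The classical entropy bound for $C^{m-1}$ balls gives these neurons a uniform $n^{-4}$-net of size $\exp(Cn^{4d/(m-1)})$. The bound for a maximum of Gaussian variables and \eqref{eq:dist} yield
\[
\mathsf w\big((I-P_E)\cK\big)\le Cn^{4d/(m-1)}h^{3/2}n^{-1/2}+Cn^{-4}.
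\]
Finally, $\alpha h^{3/2}n^{-1/2}=h^{-d}/n=\alpha^{2d/(2d+3)}n^{-(d+3)/(2d+3)}$.
\end{proof}

The next lemma transfers a bound on the training inputs to the ghost sample.

\begin{lemma}\label{lem:ghost}
Let $t\ge(\log n)/n$. Let $\cC\subset\RR^{2n}$ depend on $x_1,\dots,x_{2n}$ in such a way that permuting the points permutes the coordinates. Suppose $\cC$ always has a $\sqrt t$-net of size $e^{Cnt}$. Then, with probability at least $1-1/n$, every $f\in\cC$ and its clipped version $\bar f$ satisfy
\[
\frac1n\sum_{i>n}(\bar f-f_0)^2(x_i)\le C\big(\|f-f_0\|_n^2+t\big).
\]
\end{lemma}
\begin{proof}
Condition on the points, fix a net, and swap each pair $(x_i,x_{n+i})$ with probability $1/2$. This preserves the joint law. For a net point $f$, put $e_i=(\bar f-f_0)^2(x_i)\in[0,16]$ and $\Sigma=\sum_{i\le2n}e_i$. By Hoeffding's inequality, $\sum_{i\le n}(e_{n+i}-e_i)$ exceeds $\Sigma/3+s$ with probability at most $\exp(-(\Sigma/3+s)^2/(32\Sigma))\le e^{-s/24}$. Take $s$ to be a large multiple of $nt$ and use a union bound. This proves the claim on the net, since clipping does not increase the error. The triangle inequality extends it to $\cC$.
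\end{proof}

\subsection{Bias-Variance Trade-off}

Let $g\in\cG(V,\Lambda)$ satisfy $\|g-f_0\|_\infty\le\epsilon$. Take $\alpha\in[1,n^3]$ with $\alpha\ge V(1+\sqrt{2\log\Lambda})$, so that $B\le3$. Let $\rr\le1/\log n$ be an upper bound for $\epsilon^2$, for $1/n$ and for the right side of \eqref{eq:width}. Choose $\lambda=\rr\log n$, and choose $S$ with $n\le\lambda_1<2n$. Then $S\le2\log_2n+2$, and $X\le\Lambda n^{c_1}$ for an absolute $c_1$. We claim that
\begin{equation}\label{eq:oracle}
\mathcal R(\hat f_n)\le C\rr\log^2n.
\end{equation}

All statements in the next two paragraphs hold outside an event of probability $C/n$. By Markov's inequality, $\lambda_1\ge1+\|y\|_n^2$. Write $f=f_{\hat\theta}$ and $\Omega=\Omega(\hat\theta)$. Conditionally on the data and the ghost sample, \eqref{eq:pen} gives
\[
\tfrac12\|f-f_0\|_n^2+\lambda\Omega\le\tfrac12\epsilon^2+\ip{\xi}{f-g}_n+C\lambda\log n.
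\]
Let $\cT=\alpha(I-P_E)\cK$, so that $f\in E+2\Omega\cT$. Let $P'$ be the projection of $\RR^n$ onto the span of $g$ and $E$, restricted to the training inputs. Apply fact 3 to the unit ball of this span, and facts 1 and 3 to $\cT$. We obtain
\[
\ip{\xi}{f-g}_n=\ip{P'\xi}{f-g}_n+\ip{\xi}{(I-P')f}_n\le C\sqrt{\rr\log n}\,\|f-g\|_n+C\Omega\rr\sqrt{\log n}.
\]
The last term is at most $\lambda\Omega/2$ for large $n$. Hence $\|f-f_0\|_n^2\le C\rr\log^2n$ and $\Omega\le C\log n$.

In particular, $f$ belongs to $\cC=C\alpha(\log n)\cK$. Put $t=\rr\log^2n$. Cover $P_E\cC$ by a volume argument and $(I-P_E)\cC$ by fact 2. This gives a $\sqrt t$-net of $\cC$ of size $\exp(Cn\rr\log n)$. Lemma \ref{lem:ghost} then bounds the error of $\hat f_n$ on the ghost sample by $C\rr\log^2n$. That error is always at most $16$, and its expectation is $\mathcal R(\hat f_n)$. This proves \eqref{eq:oracle}.

It remains to insert Theorem \ref{thm:approx}. For the three cases of Theorem \ref{thm:stat}, we choose
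\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{cccc}
\hline
Case & $\epsilon^2$ & $\alpha/\log^2n$ & $\rr/n^{4\delta/5}$\\
\hline
1 & $n^{-1}$ & $n^{\frac{17d}{2m}}$ & $n^{-\frac{d+3}{2d+3}}$\\
2 & $n^{-\frac m{2m+17d}}$ & $n^{\frac{17d}{2(2m+17d)}}$ & $n^{-\frac m{2m+17d}}$\\
3 & $n^{-\frac{2\beta}{2\beta+d}}$ & $n^{\frac{d+3-2\beta}{2(2\beta+d)}}$ & $n^{-\frac{2\beta}{2\beta+d}}$\\
\hline
\end{tabular}
\end{center}
Case 2 uses the first bound in \eqref{eq:width}. Cases 1 and 3 use the second, together with $\frac{4d}{m-1}+\frac{17d}{2m}\le0.7\delta$. We may assume $\rr\le1/\log n$, since otherwise the asserted risk bound is trivial. For large $n$, we have $\Lambda\le n^{c(d,m)}$ in cases 1 and 2, and $\Lambda=2$ in case 3. Theorem \ref{thm:opt} then gives the stated width and number of steps. \qed

\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{Proof of Proposition \ref{prop:lower}}

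Let $P:\RR^D\to\RR^d$ be the orthogonal projection onto a tangent space of $\cM$. By the inverse function theorem, $P$ maps a piece of $\cM$ bijectively onto a cube of side $1/C$. Choose $\cD_x$ on that piece so that $Px$ is uniform on the cube.

Let $F_1,\dots,F_J$ be translates of a smooth bump at scale $h$, with disjoint supports in the cube and $J\asymp h^{-d}$. Normalize them so that the functions $e_j=F_j\circ P$ are orthonormal in $L^2(\cD_x)$. With $s=(d+3)/2$, we have $\|\sum_jt_jF_j\|_{H^s}\le Ch^{-s}|t|$. By Lemma \ref{lem:ridge}, all the functions $C^{-1}h^{s+d/2}\sum_j\pm e_j$ lie in $\cV$. Assouad's lemma with $h=n^{-1/(2s+d)}$ gives the lower bound $h^{2s}/C=n^{-(d+3)/(2d+3)}/C$. The same family with $\beta$ in place of $s$ lies in $\cH^\beta$, and gives the last assertion.

Now consider a linear estimator with worst-case risk $\mathcal R$. Let $\mathsf Df=f-\sum_if(x_i)\varphi_i$. The risk at $f$ equals $\EE\|\mathsf Df\|^2+\EE\sum_i\|\varphi_i\|^2$, with norms in $L^2(\cD_x)$. Lemma \ref{lem:ridge} maps the coefficient vector $t$ to a density $q$ over neurons $\sigma_{\omega,b}=(\omega\cdot Px+b)_+$, with operator norm at most $Ch^{-s}$. These neurons lie in $C\cV$. Taking Hilbert--Schmidt norms gives
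\[
\EE\sum_j\|\mathsf De_j\|^2\le Ch^{-2s}\iint\EE\|\mathsf D\sigma_{\omega,b}\|^2\,db\,d\omega\le Ch^{-2s}\mathcal R.
\]
On the other hand, $J=\sum_j\ip{\mathsf De_j}{e_j}+\sum_i\ip{\varphi_i}{\sum_je_j(x_i)e_j}$. Taking expectations and using the Cauchy--Schwarz inequality, we get $J\le\sqrt{CJh^{-2s}\mathcal R}+\sqrt{nJ\mathcal R}$. The choice $h=n^{-1/(d+3)}$ yields $\mathcal R\ge J/(Cn)\ge n^{-3/(d+3)}/C$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

Part 2 is proved in Appendix \ref{app:sharp}. For part 1, suppose an efficient estimator has the stated risk. Fix an integer $s>\max\{1,1/\delta\}$, take $k$ and $P$ from Assumption \ref{as:prg}, and put $J=\nu^s$.

\medskip\noindent\textbf{Step 1. The manifold.}
Given the tuples $I_1,\dots,I_J$, let $v_j\in\RR^{k\times\nu}$ be the unit vector with entries $k^{-1/2}$ at the positions $(l,I_{j,l})$, $l\le k$. On the sphere $\frac12\mathbb S^d$, choose $3r$-separated points $u_1,\dots,u_J$, where $r\asymp J^{-1/d}$. Let $\psi$ be a smooth bump on $\RR^{d+1}$, supported in the unit ball, with $\psi(0)=1$. Define
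\[
\cM=\Big\{\Big(u,\ r^m\sum_j\psi\Big(\frac{u-u_j}r\Big)v_j\Big):u\in\tfrac12\mathbb S^d\Big\}.
\]
The bumps have disjoint supports and bounded derivatives up to order $m$. Lifting a fixed atlas of the sphere therefore verifies Definition \ref{def:man}, with parameters that depend only on $d$ and $m$. Let $\cD_x$ be uniform on the points $p_j=(u_j,r^mv_j)$.

\medskip\noindent\textbf{Step 2. The target.}
For a seed $z$, let $v$ have entries $2^{l-1}z_i/(2^{k+1}\sqrt\nu)$ at the positions $(l,i)$, and zeros in the first $d+1$ coordinates. Then $|v|\le1/2$, and
\[
v\cdot p_j=t\sum_{l\le k}2^{l-1}z_{I_{j,l}},\qquad t=\frac{r^m}{2^{k+1}\sqrt{k\nu}}.
\]
This number determines $z_{I_j}$. A hat function of height $t$ and half-width $t$ is a combination of three ReLUs with total weight four. Summing $2^k$ signed hat functions of $v\cdot x$ and rescaling, we obtain $f_0\in\cV$ with $f_0(p_j)=\epsilon P(z_{I_j})$, where $\epsilon=2^{-k-2}t$.

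\medskip\noindent\textbf{Step 3. The distinguisher.}
Given signs $b_1,\dots,b_J$, simulate $n=\lfloor J/(100\epsilon^2)\rfloor$ observations from the regression function $p_j\mapsto\epsilon b_j$. Run the estimator, draw $j$ uniformly, and accept if the prediction at $p_j$ has sign $b_j$. This takes time polynomial in $\nu$.

With $a=2m/d+1/s$, we have $\epsilon^2\asymp J^{-a}\asymp n^{-a/(1+a)}$, and $\frac a{1+a}\le\frac{2m}{2m+d}+\frac1s$. If $b_j=P(z_{I_j})$, the risk is therefore $o(\epsilon^2)$, and we accept with probability $1-o(1)$.

Suppose instead that the signs are uniform. Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of $2n\epsilon^2/J\le1/50$. By Pinsker's inequality, we accept with probability at most $0.55$. The advantage exceeds $1/3$ for large $\nu$, which contradicts Assumption \ref{as:prg}. \qed

\section{Conclusion}\label{sec:end}

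On a smooth manifold, the intrinsic dimension controls the cost of training a two-layer ReLU network as well as its statistical error. Noisy gradient descent learns every network of bounded norm at nearly the minimax rate, which no kernel method can do, and the ambient dimension affects only the cost of a single step. On less smooth manifolds a computational gap opens, and the same algorithm attains the best efficient exponent up to a constant factor. We do not know whether it attains that exponent exactly. It also remains open to extend the analysis to deep fully connected networks and to H\"older smoothness above $(d+3)/2$.

\appendix

\section{Proof of Lemma \ref{lem:disc}}\label{app:disc}

A step of the algorithm solves \eqref{eq:sde} exactly over an interval of length $t_s/K$, with $b$ frozen at the left endpoint. Let $\underline t$ be the last grid time before $t$. By Girsanov's theorem, with the usual localization, and Pinsker's inequality, the squared total variation distance is at most
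\begin{equation}\label{eq:gir}
\int_0^{t_s}\EE|b(\theta_t)-b(\theta_{\underline t})|^2\,dt.
\end{equation}
The expectation is along the diffusion started from the admissible measure, so \eqref{eq:mom} holds at all times.

Let $\Pi'$ denote any quantity bounded by an absolute power of $NT$, and put $\eta_0=T/K$. Let $z_t$ list all output weights $a_j$ and all preactivations $w_j\cdot\tilde x_i$ at time $t$, and put $\Delta_t=|z_t-z_{\underline t}|$. By \eqref{eq:mom}, $\EE|z_t|^{16}\le\Pi'$. The equation \eqref{eq:sde} then gives $\EE\Delta_t^4\le\Pi'\eta_0^2$. When the signs of the preactivations are fixed, $b$ is a cubic polynomial in $z$ whose coefficients have norm at most $\Pi'$. Therefore
\[
|b(\theta_t)-b(\theta_{\underline t})|\le\Pi'(1+|z_t|+|z_{\underline t}|)^3\Big(\Delta_t+\mathbf 1\big\{\min_{i,j}|w_j(t)\cdot\tilde x_i|\le\Delta_t\big\}\Big).
\]

To bound the indicator, put $\epsilon=\eta_0^{1/4}$ and $\phi(v)=\sqrt{v^2+\epsilon^2}$. This function is convex, $|\phi'|\le1$, and $\phi''\ge1/(3\epsilon)$ on $[-\epsilon,\epsilon]$. Each preactivation has quadratic variation at rate $2|\tilde x_i|^2\ge2$. It\^o's formula for $\phi(w_j\cdot\tilde x_i)$ thus gives
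\[
\int_0^{t_s}\mathbb P\big(|w_j(t)\cdot\tilde x_i|\le\epsilon\big)\,dt\le\Pi'\epsilon.
\]
Also, $\mathbb P(\Delta_t>\epsilon)\le\Pi'\eta_0$. A union bound over $i,j$ and the Cauchy--Schwarz inequality show that \eqref{eq:gir} is at most $\Pi'\eta_0^{1/8}$. This is at most $N^{-2}$ when $c$ is large. \qed

\section{Proof of Part 2 of Theorem \ref{thm:hard}}\label{app:sharp}

We repeat the local matching of Section \ref{sec:approx} at all scales, and fit the differences between consecutive scales. We may assume that $\delta<1$ and that $n$ is large. After splitting the sample, we may also assume that $n$ additional independent inputs are available. It suffices to prove the bound with $6\delta$ in place of $\delta$.

\medskip\noindent\textbf{Step 1. Cells.}
Let $r_j=2^{-j}/\log n$ for $0\le j\le J$, where $r_J\asymp n^{-1/(2m+d)}$. At level $j$, take a maximal $r_j$-separated subset of the additional inputs. It has at most $Cr_j^{-d}$ points, which we call centers. Assign each point of $\cM$ within $2r_j$ of a center to the nearest center. This defines the cells of level $j$.

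The manifold can be partitioned into $Cr_j^{-d}$ sets of diameter at most $r_j$. A fresh input is unassigned only if its set contains no additional input, which has probability at most $Cr_j^{-d}/n$.

Let level $-1$ have the single cell $\cM$. A \emph{piece} of level $j$ is a nonempty intersection of a cell of level $j$ with a cell of level $j-1$. A packing argument in one chart shows that each cell meets at most $C$ cells of the previous level. Hence there are at most $Cr_j^{-d}$ pieces of level $j$.

\medskip\noindent\textbf{Step 2. Local matching.}
Consider a cell $Q$ of level $j$ with center $x_Q$. By Taylor's theorem, there is a subspace $E_Q$ of dimension at most $m^d$ such that every $x\in Q$ has the form $x_Q+e+e'$, with $e\in E_Q$ and $|e'|\le Cr_j^m$.

Draw a $k\times D$ standard Gaussian matrix $G$. Its least singular value on $E_Q$ is below $t$ with probability at most $C_kt^{k-\dim E_Q+1}$ \cite{CD}. Take $k=m^d+\lceil2/\delta\rceil$. With probability at least $1-C/n$, these singular values are at least $n^{-\delta}$ for all cells. Call an input \emph{regular} if this event holds, and if at every level $j$ the input is assigned and has $|Ge'|\le n^\delta r_j^m$. A fresh input fails to be regular with probability at most $Cr_J^{-d}/n\le Cr_J^{2m}$.

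Let $\mathcal P$ be the set of affine functions on $\RR^k$ with coefficients in $n^{-3}\mathbb Z\cap[-n^3,n^3]$. Given $w=(v,b)$ with $|w|\le1$, choose $v_Q$ with $|v_Q|\le n^\delta$ such that $G^\top v_Q-v$ is orthogonal to $E_Q$, and match the value of $w\cdot\tilde x$ at $x_Q$. We also require, as part of regularity, that $|Gx|\le n$ at the input and at all centers, which fails with probability at most $C/n$. Rounding the coefficients gives $p_{w,Q}\in\mathcal P$ with
\begin{equation}\label{eq:local}
|\sigma_w(x)-p_{w,Q}(Gx)_+|\le Cn^{2\delta}r_j^m\qquad\text{for all regular }x\in Q.
\end{equation}
At level $-1$, put $p_{w,Q}=0$.

\medskip\noindent\textbf{Step 3. The estimator.}
Let $b_j=n^{3\delta}r_j^m$. Let $\mathcal A_j$ be the convex hull of the functions $p(Gx)_+-p'(Gx)_+$, clipped to $[-b_j,b_j]$, for $p,p'\in\mathcal P$. Let $\cC$ consist of the sums $\sum_{j\le J}f_j$, where $f_j$ agrees with a member of $\mathcal A_j$ on each piece of level $j$ and vanishes elsewhere. We minimize $L$ over $\cC$ to accuracy $1/n$, using the zero function on pieces without training inputs, and clip the result to $[-2,2]$. This is a convex quadratic program of polynomial size.

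At a regular input, \eqref{eq:local} shows that the differences between consecutive levels are not affected by the clipping at $b_j$, so their sum telescopes. By convexity, $\cC$ contains a function $f^*$ within $Cn^{2\delta}r_J^m$ of $f_0$ at all regular inputs. All members of $\cC$ are bounded by $Cn^{3\delta}$. Hence $\EE\|f^*-f_0\|_n^2\le Cn^{6\delta}r_J^{2m}$.

On any $2n$ points, apply the bound for a maximum of Gaussian variables on each piece, and then the Cauchy--Schwarz inequality over the pieces. Since $m\le d/2$,
\[
\mathsf w(\cC)\le C\sum_{j\le J}b_j\sqrt{\frac{r_j^{-d}\log n}{n}}\le Cn^{4\delta}r_J^{2m}.
\]
The minimizer $f$ satisfies $\|f-f_0\|_n^2\le\|f^*-f_0\|_n^2+2\ip{\xi}{f-f^*}_n+2/n$. By Talagrand's comparison inequality, its expected error on the training inputs is at most $Cn^{6\delta}r_J^{2m}$. Finally, condition on $G$ and the additional inputs, and apply Sudakov's inequality and Lemma \ref{lem:ghost} with $t=n^{6\delta}r_J^{2m}$. The risk is at most $Cn^{-\frac{2m}{2m+d}+6\delta}$. \qed

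\end{document}
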